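# Learning Many Games at Once by Random Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract**

A group of players is engaged in $d$ copies of a finite game, and each compares only total payoffs. A randomly chosen player reviews $k$ randomly chosen copies and moves to a random better reply, if he has one. Suppose that every player's incentives depend, directly or indirectly, on every other player. We show that for all large $k\le d$ there are only two possibilities. In a weighted potential game, a Nash equilibrium is reached in $O(d^2)$ expected periods. In every other game, play from a random start remains, with high probability, spread almost uniformly over all action profiles for a time exponential in $d$. This is so even if the game is supermodular, dominance solvable and of common interest.

For symmetric games we prove the same dichotomy when a player draws only one sample at a time, either with $k$ large and fixed, or with $k=d$ and time counted in switches. We also treat strictly concave quadratic games on the real line with a unique equilibrium and the same interdependence. With random better replies and $k=d$ large, play from any non-equilibrium state converges almost surely if there is a strictly concave weighted potential, and diverges almost surely otherwise.

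## 1 Introduction

A firm that meets the same rivals in many markets may change several prices at once and judge the experiment by its total profit. It keeps any package of changes that does better than current practice, including the parts of the package that were harmful. This paper asks when players who behave in this way find an equilibrium.

Friedman and Mezzetti [8] proposed random sampling of better replies as a model of people who are involved in too many games to study each one. They showed that it leads to Nash equilibrium in finite games with the weak finite improvement property (weak FIP), meaning that some improvement path joins each profile to an equilibrium. This class includes dominance solvable and supermodular games, and so is far larger than the potential games of Monderer and Shapley [15]. Later work has found the property in games with multidimensional complementarities [14] and in most large random games that have a pure equilibrium [2, 13].

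We put the many games into the model. The players face $d$ copies of a game $g$ and experiment in $k$ of them at a time. If $g$ has the weak FIP, then so does the combined game, and equilibrium is eventually reached. Once $k$ is large, however, the weak FIP does not determine what happens over any horizon polynomial in $d$.

Our main result concerns players who keep sampling until they find an improvement, and finite games in which the players all influence one another, directly or indirectly. If $g$ is a weighted potential game, equilibrium takes $O(d^2)$ periods on average. Otherwise, for all $k$ above a constant and from a random start, every action profile of $g$ is used in about the same fraction of the copies for an exponentially long time, with high probability. Outside the $2\times2$ format, almost every game is of the second kind. The players can also lose what they have learned. We give a supermodular, dominance solvable, common interest game in which play that starts at the efficient equilibrium in 99 percent of the copies becomes nearly uniform.

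The reason is that a typical better reply in many dimensions is barely better than the status quo. It is close to the most disordered way of earning the current payoff. Revisions therefore raise the entropy of play until each player's behavior has the logit form. The players' logit rules can be consistent with a single nonuniform distribution of full support only if the game has a weighted potential.

Slow convergence is known in other settings. Ackermann et al. [1] constructed matching markets in which random better replies take exponential time. Hart and Mansour [10] proved worst-case lower bounds, exponential in the number of players, for uncoupled procedures. Dindoš and Mezzetti [6] gave a continuous two-player game in which random sampling fails to converge. The closest mechanism appears in the theory of evolutionary algorithms, where large mutations make certain monotone or changing objectives exponentially hard for a single optimizer [7, 11, 12]. Those results concern particular or worst-case families. Here the players and the stage game are fixed, and every interdependent stage game is classified. We know of no earlier result in which a potential is necessary for fast convergence of better replies.

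Section 2 sets out the model, and Section 3 proves the main result. Section 4 treats symmetric games when a player takes just one sample per period, as in [8]. Section 5 treats quadratic games, where the failure is permanent. Section 6 concludes.

## 2 The Model

Until Section 5 the stage game $g=(N,A,\pi)$ is finite. It has $n\ge2$ players, $A=\prod_iA_i$, and $2\le|A_i|\le m$.

**Definition 1.** Player $j$ *influences* player $i\ne j$ if some payoff difference $\pi_i(a_i',a_{-i})-\pi_i(a_i,a_{-i})$ varies with $a_j$. The game is *interdependent* if the directed graph of influences is strongly connected. It is a *weighted potential game* if there are $P:A\to\mathbb R$ and $\alpha_i>0$ such that $P-\alpha_i\pi_i$ does not depend on $a_i$, for each $i$. It is a *potential game* if the weights can be taken equal.

Almost every game is interdependent. A weighted potential requires the mixed differences of $\pi_i$ and $\pi_j$ in $(a_i,a_j)$ to be proportional. Unless $g$ is a two-player $2\times2$ game, this confines the payoffs to a null set.

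In the game $g^d$, a state is $x=(x^1,\dots,x^d)\in A^d$, and player $i$ receives $\sum_l\pi_i(x^l)$. A state is a Nash equilibrium exactly when each $x^l$ is one.

Fix a *scope* $k\le d$. In each period a player $i$ and a *block* $L$ of $k$ copies are drawn uniformly, independently of each other and of the past. The elements of $A_i^L$ are his *replies*. Let $B$ be the set of replies that strictly raise his total payoff when all other actions are held fixed.

**Definition 2. Persistent Sampling.** If $B$ is empty, nothing changes. Otherwise the player moves to a uniformly chosen element of $B$. More generally, a *persistent rule with bias at most $K$* moves to an element of $B$ and, given the history, assigns probability at most $K/|B|$ to each.

For instance, taking the best of $K$ random better replies has bias at most $K$. For fixed $k$, a period of persistent sampling needs at most $m^k$ trials, however large $d$ is.

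**Definition 3. Single Sampling.** The player draws one reply uniformly from $A_i^L$ and switches to it if and only if it lies in $B$.

With $k=d$, single sampling is the dynamics of [8] applied to $g^d$, except that the status quo may be drawn. When all players have equally many actions, this does not affect the law of the sequence of switches.

Let $\mu_t\in\Delta(A)$ be the empirical distribution of the $d$ profiles at time $t$. Write $u$ for the uniform distribution on $A$, $H$ for entropy, $\nu_{-i}$ for the marginal of $\nu$ on $A_{-i}$, and $\pi_i(\nu)$ for expected payoff. The letters $C$ and $c$ denote positive constants that may change from line to line. They never depend on $d$, and they depend on $k$ only where $k$ is said to be fixed.

We use the standard counting estimates of the method of types [5, Chapter 2]. There are at most $(d+1)^{|A|}$ empirical distributions of states. The set $\mathcal T(\mu)$ of states with empirical distribution $\mu$, if nonempty, satisfies
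$$(d+1)^{-|A|}e^{dH(\mu)}\le|\mathcal T(\mu)|\le e^{dH(\mu)}.\tag{1}$$
If the actions of all players other than $i$ are held fixed, with empirical distribution $\mu_{-i}$, the same bounds hold with $H(\mu)-H(\mu_{-i})$ in place of $H(\mu)$.

## 3 Persistent Sampling and Weighted Potentials

Section 3.1 gives the easy half of the dichotomy. Section 3.2 identifies the distributions at which revisions create no entropy. Section 3.3 shows that, away from them, a fall in entropy is very unlikely. Section 3.4 combines these facts.

### 3.1 Weighted Potential Games

**Theorem 1.** *Let $g$ be a weighted potential game. For all $k\le d$ and every initial state, persistent sampling reaches a Nash equilibrium in at most $Cd^2$ expected periods. Single sampling does so in at most $Cd^2$ expected switches and at most $Cm^kd^2$ expected periods.*

**Proof.** We may assume that $P$ is not constant. Let $\delta$ be the least positive difference between its values. The sum $\sum_lP(x^l)$ rises at each switch and has range at most $Cd$.

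Suppose $B\neq\emptyset$, and let $B^+\subset B$ contain the replies that raise this sum by at least $\delta$. Every optimal reply lies in $B^+$. Every other element of $B$ can be turned into an element of $B^+$ by changing one action to a best reply. Hence $|B|\le km|B^+|$, and a switch gains at least $\delta/(km)$ in expectation.

Outside equilibrium, $B$ is nonempty with probability at least $k/(nd)$. The expected gain per period is therefore at least $\delta/(nmd)$ under persistent sampling, and at least $m^{-k}$ times as much under single sampling. Dividing the range by these gains gives the three bounds. ■

### 3.2 Rest Points

For $\nu\in\Delta(A)$ define
$$r_i(\nu)=\sum_a\nu(a)\Big[\max_{a_i'}\pi_i(a_i',a_{-i})-\pi_i(a)\Big],$$
$$e_i(\nu)=\max\{H(\nu'):\nu'_{-i}=\nu_{-i},\ \pi_i(\nu')\ge\pi_i(\nu)\}-H(\nu).$$
The first is player $i$'s regret. The second is the entropy he can add without lowering his payoff. Call $\nu$ a *rest point* if $\min\{r_i(\nu),e_i(\nu)\}=0$ for every $i$.

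Call a profile $a$ *locked* if there is a nonempty $F\subset N$ such that every member of $F$ is playing a best reply at $(a_F,a'_{N\setminus F})$, whatever $a'_{N\setminus F}$ may be. Let $\ell$ be the number of locked profiles. With two players, the locked profiles are the pure equilibria and the profiles in which someone uses an action that is always a best reply.

**Lemma 2.** *Each $e_i$ is continuous. If $g$ is interdependent and is not a weighted potential game, there is a number $h^*<\log|A|$, with $h^*\le\log\max\{1,\ell\}$, such that every rest point other than $u$ has entropy at most $h^*$.*

**Proof.** The function $H_i=e_i+H$ is nonnegative and concave, and it is upper semicontinuous by compactness. If $\nu_t\to\nu$, we can write $\nu_t=(1-s_t)\nu+s_t\tilde\nu_t$ with $\tilde\nu_t\in\Delta(A)$ and $s_t\to0$. Then $H_i(\nu_t)\ge(1-s_t)H_i(\nu)$, which gives lower semicontinuity.

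Suppose $r_i(\nu)>0$ and $e_i(\nu)=0$. For $\alpha\ge0$ put
$$\nu^\alpha(a)=\nu_{-i}(a_{-i})\frac{e^{\alpha\pi_i(a)}}{\sum_{a_i'}e^{\alpha\pi_i(a_i',a_{-i})}}.\tag{2}$$
As $\alpha\to\infty$, $\pi_i(\nu^\alpha)$ tends to $\pi_i(\nu)+r_i(\nu)$. Take $\alpha=0$ if $\pi_i(\nu^0)\ge\pi_i(\nu)$. Otherwise take $\alpha>0$ with $\pi_i(\nu^\alpha)=\pi_i(\nu)$. In both cases $\nu^\alpha$ is feasible in the definition of $e_i$, and $\alpha\pi_i(\nu^\alpha)=\alpha\pi_i(\nu)$. Consequently
$$0\ge H(\nu^\alpha)-H(\nu)=\sum_a\nu(a)\log\frac{\nu(a)}{\nu^\alpha(a)}.$$
The right side is a relative entropy, so $\nu=\nu^\alpha$. Denote this $\alpha$ by $\alpha_i$.

Now let $\nu$ be a rest point and let $F=\{i:r_i(\nu)=0\}$. By (2), the support of $\nu$ is closed under changes in the action of any player outside $F$.

Suppose $F$ is empty. Then $\nu$ has full support, and $\log\nu-\alpha_i\pi_i$ does not depend on $a_i$. As there is no weighted potential, some $\alpha_j$ is zero, and then $\nu$ does not depend on $a_j$. If $j$ influences $i$, taking a mixed difference in $(a_i,a_j)$ shows that $\alpha_i=0$. By interdependence all the $\alpha_i$ vanish, and $\nu=u$.

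If $F$ is nonempty, every profile in the support of $\nu$ is locked, so $H(\nu)\le\log\ell$. The rest points of this kind form a compact set. That set excludes $u$, because a player who is influenced by someone has $r_i(u)>0$. Let $h^*$ be the largest entropy on the set, or $0$ if it is empty. ■

The link between logit choice and potentials is familiar from Blume [3]. Here the players make no mistakes. The logit form arises from counting better replies.

### 3.3 The Cost of Lowering Entropy

Fix a player $i$, a block $L$, and all actions except his actions in $L$. We call the resulting set of states a *line*, and identify it with $A_i^L$. For a reply $z$, let $\nu$ be the empirical distribution of the $k$ profiles in the block. Define:

- $b(z)$, the number of replies strictly better than $z$;
- $w(z)$, the number of replies at least as good as $z$;
- $s(z)$, the number of replies that give the same $\nu$.

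Note that $b(z)>0$ exactly when $r_i(\nu)>0$.

**Lemma 3.** *There is a sequence $\eta_k\to0$, depending only on $g$, such that whenever $b(z)>0$,*
$$\frac{w(z)}{b(z)}\le1+\min\Big\{km,\frac C{r_i(\nu)}\Big\},\qquad\frac{b(z)}{s(z)}\ge e^{k(e_i(\nu)-\eta_k)}.$$

**Proof.** A reply tied with $z$ has total regret $kr_i(\nu)>0$. It is therefore suboptimal in at least $q=\max\{1,kr_i(\nu)/C\}$ copies, and correcting any one of these gives a reply better than $z$. Each better reply arises in this way from at most $km$ replies. Thus $q(w(z)-b(z))\le km\,b(z)$, which is the first bound.

For the second, take a maximizer $\nu'$ in the definition of $e_i(\nu)$. Round its entries to multiples of $1/k$, preserving the marginal $\nu_{-i}$. This gives a reply whose total payoff is at least that of $z$ minus $C$. Correct its suboptimal actions one at a time until it is strictly better than $z$, which is possible because $b(z)>0$. Each correction gains at least a fixed amount, so at most $C$ corrections are needed.

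We obtain a distribution within $C/k$ of $\nu'$, all of whose replies are better than $z$. The conditional form of (1) and the uniform continuity of $H$ give the bound. ■

The next lemma compares a path with a reversed version of itself, an idea taken from the fluctuation theorems of statistical physics (see Crooks [4]). The reversed step is a mixture of two guesses about where the player came from. One guess uses the empirical distribution, and it detects the creation of entropy. The other uses only payoff ranks, and it limits the loss in the remaining periods.

Let $\mathcal F_t$ be the history up to time $t$, and put $\rho=1-1/(2n)$.

**Lemma 4.** *Fix $K\ge 1$ and a compact set $D\subset\Delta(A)$ containing no rest point. There are $k_0,C,c>0$ and numbers $\lambda=\lambda_k\in[c/\log k,1/2]$ with the following property. For $k_0\le k\le d$, every persistent rule with bias at most $K$, and all $t\ge0$, $T\ge1$ and $\mu'$,*
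$$\Pr\big(\mu_{t+1},\dots,\mu_{t+T-1}\in D,\ \mu_{t+T}=\mu'\mid\mathcal F_t\big)\le d^C\rho^{T/2}e^{\lambda d[H(\mu')-H(\mu_t)]}.\tag{3}$$
*If every $r_i$ is positive on $D$, then $\lambda$ can be taken independent of $k$.*

**Proof.** The proof has three parts.

*Part (i): reversed steps.* Let $J=(k+1)^{|A|}$. For $z'$ strictly better than $z$ on the same line, put
$$R(z,z')=\frac1{3Js(z)}+\frac{w(z')^{1/2}}{6\,w(z)^{3/2}}.$$
Put $R(z,z)=1/3$ if $b(z)=0$, and $R=0$ in all other cases.

List the replies in order of decreasing payoff. The $j$th has $w\ge j$, and those strictly worse than $z'$ occupy the positions $j>w(z')$. We also have $\sum_z1/s(z)\le J$ and $\sum_{j>w}j^{-3/2}\le2w^{-1/2}$. Hence $\sum_zR(z,z')\le1$ for each $z'$.

For a period in which the selected player goes from $z$ to $z'$, define $Y=b(z)R(z,z')/K$. If he has no better reply, define $Y=1/3$. In either case, $Y$ times the probability of the step, given the history, $i$ and $L$, is at most $R(z,z')$.

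Let $Q(x,y)$ be the average of $R(x,y)$ over all $(i,L)$, counting zero when $x$ and $y$ are not on a common line for $(i,L)$. The column sums of $Q$, and so those of its $T$th power $Q^T$, are at most one. Moreover, $Q$ is invariant under permutations of the copies. The sum $\sum_{y\in\mathcal T(\mu')}Q^T(x,y)$ is therefore the same for all $x\in\mathcal T(\mu_t)$, and its total over these $x$ is at most $|\mathcal T(\mu')|$.

Let $W$ be the product of the $T$ factors $Y$ following time $t$, and let $\mathcal E$ be the event in (3). We have shown that
$$\mathbb E[W1_{\mathcal E}\mid\mathcal F_t]\le\frac{|\mathcal T(\mu')|}{|\mathcal T(\mu_t)|}.\tag{4}$$

*Part (ii): negative moments.* Condition on the history, $i$ and $L$. Suppose $b=b(z)>0$, and write $w=w(z)$. The second term of $R$ gives
$$Y^{-1}\le6K(w/b)^{3/2}\big(b/w(z')\big)^{1/2}.$$
The last factor has expectation at most $(K/b)\sum_{j\le b}(b/j)^{1/2}\le2K$. By Jensen's inequality, for $0<\theta\le1/2$,
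$$\mathbb E\,Y^{-\theta}\le\big(12K^2(w/b)^{3/2}\big)^\theta.\tag{5}$$
This also holds when $b=0$, if $w/b$ is then read as $1$. When $b>0$, the first term of $R$ and Lemma 3 give
$$Y^{-\theta}\le\big(3KJe^{-k(e_i(\nu)-\eta_k)}\big)^\theta.\tag{6}$$

By compactness there is $\gamma>0$ such that at each point of $D$ some player $i^*$ has both $r_{i^*}\ge2\gamma$ and $e_{i^*}\ge2\gamma$. If all regrets are positive on $D$, require also that they be at least $2\gamma$ there.

Suppose the current empirical distribution $\mu$ lies in $D$. For a random block, each $\nu(a)$ has mean $\mu(a)$ and variance at most $1/k$. Call the block *typical* if every $r_i$ and $e_i$ differs by at most $\gamma$ between $\nu$ and $\mu$. By uniform continuity and Chebyshev's inequality, the block is typical with probability at least $1-C/k$.

Take $\theta=\theta_0/\log k$ in general, and $\theta=\theta_0$ if all regrets are positive on $D$. By Lemma 3, $\theta_0$ can be chosen so small that the right side of (5) is at most $1+1/(4n)$ on typical blocks. Averaging over $i$ and $L$ then gives three contributions.

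- Typical blocks with $i\ne i^*$ contribute at most $(1-1/n)(1+1/(4n))\le1-3/(4n)$.
- Typical blocks with $i=i^*$ contribute $o(1)$ as $k\to\infty$, by (6).
- The other blocks contribute at most $Ck^{-1}k^{3/4}=o(1)$, by (5).

So, for $k\ge k_0$, the conditional expectation of $Y^{-\theta}$ is at most $\rho$ whenever $\mu\in D$. For arbitrary $\mu$ it is at most $Cd$, by (5) and Lemma 3. Therefore
$$\mathbb E[W^{-\theta}1_{\mathcal E}\mid\mathcal F_t]\le Cd\,\rho^{T-1}.\tag{7}$$

*Part (iii).* Put $\lambda=\theta/(1+\theta)$, so that $W^\lambda(W^{-\theta})^{1-\lambda}=1$. By Hölder's inequality, $\Pr(\mathcal E\mid\mathcal F_t)$ is at most the right side of (4) to the power $\lambda$, times the right side of (7) to the power $1-\lambda$. Now (1) gives (3). ■

### 3.4 Games without a Weighted Potential

**Theorem 5.** *Let $g$ be interdependent and not a weighted potential game, and let $h^*$ be as in Lemma 2. Fix $\varepsilon>0$, $K\ge1$ and $h>h^*$. There are $k_0,d_0,C,c>0$ such that the following hold for all $d\ge d_0$, all $k_0\le k\le d$, and every persistent rule with bias at most $K$.*

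*(i) If the initial state is uniformly random, then*
$$\Pr\big(\|\mu_t-u\|_1\le\varepsilon\text{ for all }t\le e^{cd}\big)\ge1-e^{-cd}.$$

*(ii) From every initial state with $H(\mu_0)\ge h$,*
$$\Pr\big(\|\mu_t-u\|_1\le\varepsilon\text{ for all }Cd\le t\le e^{cd}\big)\ge1-e^{-cd/\log d}.$$

**Proof.** Write $\bar h=\log|A|$. Choose $\delta>0$ so small that $\bar h-2\delta>h^*$ and that $H(\mu)\ge\bar h-2\delta$ implies both $\|\mu-u\|_1\le\varepsilon$ and $r_i(\mu)>0$ for all $i$. Lemma 4 applies to $D=\{\bar h-2\delta\le H\le\bar h-\delta\}$, with $\lambda$ independent of $k$.

Say that a *fall* occurs if the entropy is above $\bar h-\delta$ at one time and below $\bar h-2\delta$ at a later time. A fall contains a segment of the kind described in (3), over which the entropy drops by more than $\delta$. Sum (3) over the starting time, the length and the final distribution of this segment. From any initial state, the probability of a fall by time $e^{cd}$ is at most
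$$e^{cd}d^Ce^{-\lambda\delta d}.\tag{8}$$
By (1), a uniformly random state has entropy above $\bar h-\delta$ except with probability at most $(d+1)^{|A|}e^{-\delta d}$. Taking $c$ small proves (i).

For (ii), in view of (8), it suffices to show that the entropy exceeds $\bar h-\delta$ at some time before $Cd$, with the stated probability. Choose $h'\in(h^*,h)$ and apply Lemma 4 to $D'=\{h'\le H\le\bar h-\delta\}$, now with $\lambda\ge c/\log d$. We may assume $\mu_0\in D'$.

The probability that the first exit from $D'$ is to entropy below $h'$ is at most $d^Ce^{-\lambda(h-h')d}$. The probability of no exit in $T$ periods is at most $d^C|A|^d\rho^{T/2}$. This is less than $e^{-d}$ when $T$ is a large enough multiple of $d$. ■

For small $\varepsilon$, every player in these states could gain an amount proportional to $d$. Play is thus far even from approximate equilibrium. Theorems 1 and 5 together show that, for interdependent games and large scope, persistent sampling reaches equilibrium in polynomial expected time if and only if $g$ is a weighted potential game.

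|  | L | C | R |
|---|---|---|---|
| **T** | 0, 0 | 0, 1 | 0, 0 |
| **M** | 1, 0 | 2, 2 | 3, 3 |
| **B** | 0, 0 | 3, 3 | 5, 5 |

*Table 1: A Supermodular Game Whose Equilibrium Is Unlearned*

The game in Table 1 is symmetric, supermodular and dominance solvable. Its equilibrium $(B,R)$ is strictly best for both players. On $\{T,M\}\times\{L,C\}$ the two players' mixed differences are $1$ and $1$. On $\{T,M\}\times\{C,R\}$ they are $1$ and $2$. So the game is interdependent and has no weighted potential.

Only $(B,R)$ is locked, so $h^*=0$. Part (ii) therefore applies when 99 percent of the copies start at $(B,R)$ and the rest start elsewhere. For large $k$ and $d$, and with high probability, the share at $(B,R)$ drops to about $1/9$ within $O(d)$ periods and stays there for an exponentially long time. Meanwhile each player uses his strictly dominated action in about a third of the copies.

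This also changes the comparison of better and best replies in [8, Section 4.4]. Suppose that the selected player in Table 1 chooses a best reply on his block. Each copy then follows the ordinary best-reply dynamics, slowed by the factor $k/d$. A union bound shows that all copies reach $(B,R)$ in $O((d/k)\log d)$ expected periods.

## 4 Single Sampling in Symmetric Games

Under single sampling, a player with few better replies moves less often than the others, and the argument of Lemma 4 no longer applies. For symmetric games we replace entropy by a norm. The idea is that the most active players are those whose actions are least adapted to their payoffs, and their moves pull play toward $u$.

A game is *symmetric* if the players have a common action set and permuting the players permutes the payoffs accordingly. Throughout this section $g$ is symmetric and is not a potential game.

Give functions on $A$ the inner product $\langle f,h\rangle=\sum_au(a)f(a)h(a)$ and the associated norm $\|\cdot\|$. Let $E_i$ average over $a_i$, and let $\Pi_i=I-E_i$. Every $f$ is the orthogonal sum of its components
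$$f^S=\prod_{i\in S}\Pi_i\prod_{i\notin S}E_i\,f,\qquad S\subset N.$$

The norms $\|\Pi_i\pi_i\|$ are equal by symmetry, and positive because $g$ is not a potential game. Put $v_i=\Pi_i\pi_i/\|\Pi_i\pi_i\|$. Then $v_i^S=0$ for $i\notin S$, and $\|v_i^S\|$ is the same for all $i\in S$. For nonempty $S$, let $\sigma_S$ be this common value if it is positive, and $1$ otherwise. For $f$ of mean zero define
$$|f|_S=\|f^S\|/\sigma_S,\qquad\|f\|_*=\max_{S\ne\emptyset}|f|_S,\qquad\beta_i(f)=\langle f,v_i\rangle.$$

**Lemma 6.** *There are $\kappa\in(0,1)$ and $\gamma>0$ such that every $f$ of mean zero satisfies*
$$\max_i\beta_i(f)\le\|f\|_*,\qquad\min_i\beta_i(f)\le\kappa\|f\|_*,$$
$$\max_{S,\ j\in S}\Big(|f|_S^2-\tfrac14\big(\beta_j(f)^+\big)^2\Big)\ge\big(\tfrac34+\gamma\big)\|f\|_*^2.$$

**Proof.** If $v_i^S=v_j^S$ whenever $i,j\in S$, then a positive multiple of the sum of these common components is a potential. So some such equality fails. By symmetry, for every $i$ there are $S$ and $j$ with $i,j\in S$ and $v_i^S\ne v_j^S$.

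Let $\|f\|_*=1$. Then
$$\beta_i(f)=\sum_S\langle f^S,v_i^S\rangle\le\sum_S\|v_i^S\|^2=1,$$
with equality only if $f^S=v_i^S$ whenever $v_i^S\ne0$.

We claim that some $S$ and $j\in S$ have $|f|_S=1$ and $\beta_j(f)<1$. This is clear if all $\beta_i(f)<1$. If $\beta_i(f)=1$, take $S$ and $j$ as in the first paragraph. The vectors $v_i^S$ and $v_j^S$ are distinct and have equal norms, so both are nonzero. Thus $f^S=v_i^S\neq v_j^S$, which proves the claim. Compactness of the unit sphere and homogeneity now give $\kappa$ and $\gamma$. ■

**Theorem 7.** *Let $g$ be symmetric and not a potential game. Fix $\varepsilon>0$, and start single sampling from a uniformly random state.*

*(i) For every sufficiently large fixed $k$ there is $c>0$ such that, for all large $d$, with probability at least $1-e^{-cd}$ we have $\|\mu_t-u\|_1\le\varepsilon$ for all $t\le e^{cd}$.*

*(ii) Let $k=d$. There is $c>0$ such that, for all large $d$, with probability at least $1-e^{-cd}$ there are at least $\lfloor e^{cd}\rfloor$ switches, and $\|\mu_t-u\|_1\le\varepsilon$ throughout the first $\lfloor e^{cd}\rfloor$ of them.*

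**Proof.** Write $f_\mu=|A|\mu-1$, which has mean zero.

*Part (i).* Put $\varphi_t=\sqrt k\,f_{\mu_t}$. Suppose player $i$'s sample would change the profiles in the block from $x^l$ to $y^l$. For a function $h$ on $A$, let
$$Z_h=k^{-1/2}\sum_{l\in L}\big(h(y^l)-h(x^l)\big).$$
He switches exactly when $Z_{v_i}>0$, and then $\langle\varphi,h\rangle$ changes by $(k/d)Z_h$. For fixed $k$, sampling the block with replacement alters probabilities by $O(1/d)$. Thus
$$\mathbb E[\varphi_{t+1}-\varphi_t\mid\mathcal F_t]=\frac k{nd}F_k(\varphi_t)+O(d^{-2}).\tag{9}$$
Here $\langle F_k(\varphi),h\rangle$ is the sum over $i$ of $\mathbb E[Z_h1\{Z_{v_i}>0\}]$, computed with the $x^l$ independent and of law $u(1+\varphi/\sqrt k)$.

Let $k\to\infty$ along any sequence of arguments tending to $\varphi$. The summands are bounded. By the central limit theorem, $(Z_h,Z_{v_i})$ tends to a normal vector with means $-\langle\Pi_i\varphi,h\rangle$ and $-\beta_i$, where $\beta_i=\beta_i(\varphi)$. The covariance is $2\langle h,v_i\rangle$, and the second variance is $2$.

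Let $\zeta$ be normal with mean $0$ and variance $2$. Put $p(\beta)=\Pr(\zeta>\beta)$ and $\psi(\beta)=\mathbb E[\zeta\mid\zeta>\beta]$. Since second moments are bounded, $F_k$ converges uniformly on compact sets to the continuous field
$$F(\varphi)=\sum_ip(\beta_i)\big[\psi(\beta_i)v_i-\Pi_i\varphi\big].$$

Let $V(\varphi)=\sum_{S\ne\emptyset}\exp(|\varphi|_S^2)$. Each term is a smooth convex function of $\varphi^S$, and $|v_i|_S\le1$. Hence
$$\langle\nabla V,F\rangle\le\sum_S\sum_{i\in S}p(\beta_i)\Big[e^{\psi(\beta_i)^2}-e^{|\varphi|_S^2}\Big].$$
Normal tail estimates give $0<\psi(\beta)\le\beta^++2$ and $\log p(\beta)=-(\beta^+)^2/4+O(1+\beta^+)$. Let $r=\|\varphi\|_*\ge1$. By Lemma 6, every positive term is at most $\exp(\frac34r^2+O(r))$. Some negative term has size at least $\exp((\frac34+\gamma)r^2-O(r))$. So $\langle\nabla V,F\rangle<0$ for all large $r$.

Choose $\bar v>V(0)$ such that this holds on the compact shell $\{\bar v\le V\le\bar v+2\}$. For all large $k$, we have $\langle\nabla V,F_k\rangle<0$ on the shell, and $V\le\bar v+2$ implies $\|\mu-u\|_1\le\varepsilon$. Fix such a $k$. The increments of $V(\varphi_t)$ have size at most $C_1/d$. By (9) and Taylor's formula, their conditional mean on the shell is at most $-c_1/d$ for large $d$, where $c_1>0$.

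To pass from below $\bar v$ to above $\bar v+2$, the process must gain at least $1$ during a run of steps that all start in the shell. For a given starting time and length $T$, the Azuma–Hoeffding inequality bounds the probability of this by
$$\exp\Big(-\frac{(1+c_1T/d)^2d^2}{8C_1^2T}\Big)\le\exp\Big(-\frac{c_1d}{2C_1^2}\Big).$$
By (1), $V(\varphi_0)<\bar v$ except with exponentially small probability. A union bound over starting times and lengths proves (i).

*Part (ii).* Take $\delta>0$ small, and in particular so small that the set $U=\{\mu:\|f_\mu\|_*\le\delta\}$ lies within $\varepsilon$ of $u$. Suppose the current distribution is $\mu\in U$. Put $f=f_\mu$ and $\beta=(\min_j\beta_j(f))^+$, so that $\beta\le\kappa\delta$. Define $\eta\in(0,1/5]$ by $5\eta=(1-\kappa)^2\min_S\sigma_S^2$.

A sample by player $i$ gives a distribution $\nu$ with $f_\nu=E_if+h$, where $h=\Pi_if_\nu$. It is accepted exactly when $\langle h,v_i\rangle>\beta_i(f)$. By the conditional form of (1), an attainable $\nu$ is drawn with probability between $d^{-C}e^{-dI}$ and $e^{-dI}$. Here $I$ is the relative entropy of $\nu$ with respect to the product of $\mu_{-i}$ and the uniform distribution on $A_i$. Pinsker's inequality and Taylor's formula give
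$$I\ge\frac{\|h\|^2}{2|A|},\qquad I=\tfrac12\|h\|^2+O\big((\delta+\|h\|)^3\big).\tag{10}$$

Let $j$ minimize $\beta_j(f)$. By rounding, he can attain some $h$ within $O(1/d)$ of $(\beta+\eta\delta)v_j$, and for large $d$ he accepts it. Since $(\beta+\eta\delta)^2\le\beta^2+3\eta\delta^2$, the probability of a switch in this period is at least
$$d^{-C}\exp\big(-d\big[\tfrac12\beta^2+\tfrac32\eta\delta^2+O(\delta^3)\big]\big).\tag{11}$$

Now consider a switch by any player $i$ that leaves $U$. Components with $i\notin S$ do not change, so $\|h^S\|>\delta\sigma_S$ for some $S$ containing $i$. Acceptance implies $\beta\langle h,v_i\rangle\ge\beta^2$. Hence
$$\|h\|^2\ge\beta^2+\|h-\beta v_i\|^2\ge\beta^2+(\delta-\beta)^2\sigma_S^2\ge\beta^2+5\eta\delta^2.$$
If $\|h\|^2\ge2|A|\delta^2$, the first part of (10) gives $I\ge\delta^2\ge\frac12\beta^2+\frac52\eta\delta^2$. Otherwise the error in the second part is $O(\delta^3)$. So the probability of leaving $U$ in this period is at most
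$$d^C\exp\big(-d\big[\tfrac12\beta^2+\tfrac52\eta\delta^2-O(\delta^3)\big]\big).\tag{12}$$

By (11), another switch occurs almost surely. Dividing (12) by (11), we find that for small $\delta$ it leaves $U$ with probability at most $d^Ce^{-\eta\delta^2d/2}$. The initial distribution lies in $U$ except with exponentially small probability. A union bound over switches completes the proof. ■

With Theorem 1, this shows that among symmetric games the original dynamics of [8] reaches an equilibrium of $g^d$ in polynomially many expected switches exactly when $g$ is a potential game.

## 5 Quadratic Games

With a continuum of actions, a finite number of copies can prevent convergence altogether. Let $A_i=\mathbb R$. Suppose each payoff is quadratic and strictly concave in the player's own action, and that the equilibrium is unique. After translating actions and rescaling payoffs, $\pi_i(a)$ equals $-\frac12(Ma)_i^2$ plus a function of $a_{-i}$. The matrix $M$ is invertible and has unit diagonal.

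Player $j$ influences $i$ when $M_{ij}\ne0$. The game has a strictly concave weighted potential exactly when $\Lambda M$ is symmetric and positive definite for some positive diagonal matrix $\Lambda$.

A state of $g^d$ is a matrix $X$ with rows $x_1,\dots,x_n\in\mathbb R^d$. Put $z_i=\sum_jM_{ij}x_j$. Player $i$'s better replies form the open ball with center $x_i-z_i$ and radius $|z_i|$. Persistent sampling with $k=d$ therefore replaces $x_i$ by
$$x_i-z_i+|z_i|\xi,\tag{13}$$
where $\xi$ is uniform in the unit ball.

The role of entropy is now played by $\log\det XX^{\mathsf T}$. The result is in the spirit of Furstenberg's theorem [9] on the growth of random products of volume-preserving matrices, although the proof is direct.

**Theorem 8.** *Let $g$ be an interdependent quadratic game as above, and consider persistent sampling with $k=d$.*

*(i) If $g$ has a strictly concave weighted potential, then $X_t\to0$ almost surely, for every $d$ and every initial state.*

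*(ii) Otherwise there is $d_0$ such that, for every $d\ge d_0$ and every $X_0\ne0$, almost surely $\liminf_t t^{-1}\log\|X_t\|>0$.*

**Proof.** For (i), let $V(X)=\sum_{i,j}(\Lambda M)_{ij}\,x_i\cdot x_j$. This equals $\Lambda_{ii}|z_i|^2$ plus terms that do not involve $x_i$. A move by $i$ thus lowers $V$, and does so by $2\Lambda_{ii}|z_i|^2/(d+2)$ on average. Since $M$ is invertible, $\sum_i|z_i|^2\ge cV$. So $\mathbb EV(X_t)$ decays geometrically, and $X_t\to0$ almost surely.

For (ii), suppose first that $X$ has rank $n$. Let $y_1,\dots,y_n$ be the basis of its row space dual to $x_1,\dots,x_n$. Then $z_i\cdot y_j=M_{ij}$. In particular, $\chi_i=1/(|z_i||y_i|)\in(0,1]$ is the cosine of the angle between $z_i$ and $y_i$. Define
$$\gamma=\inf\Big(1-\frac1n\sum_i\chi_i^2\Big),$$
where the infimum is over all $d$ and all $X$ of rank $n$.

We claim that $\gamma>0$. If not, take a sequence along which every $\chi_i\to1$. Put $\tau_i=|z_i|$, and let hats denote unit vectors. Then
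$$\hat z_i\cdot\hat y_j=M_{ij}\chi_j\tau_j/\tau_i.$$
The left side is bounded, so $\tau_j/\tau_i$ is bounded whenever $M_{ij}\ne0$. By interdependence all these ratios are bounded. After rescaling and passing to a subsequence, the $\tau_i$ have positive limits, which we again call $\tau_i$.

Since $|\hat z_j-\hat y_j|\to0$, the matrix $(M_{ij}\tau_j/\tau_i)$ is a limit of Gram matrices. Being also invertible, it is symmetric and positive definite. The same is then true of $(M_{ij}/\tau_i^2)$, contrary to the hypothesis. This proves the claim.

The distance from $x_i$ to the span of the other rows is $1/|y_i|=\chi_i|z_i|$. The vector $x_i-z_i$ lies in that span. After the move (13), the distance is therefore $|z_i||\xi^\perp|$, where $\xi^\perp$ is the projection of $\xi$ on a subspace of dimension $d-n+1$. So $G=\det XX^{\mathsf T}$ is multiplied by $|\xi^\perp|^2/\chi_i^2$.

The variable $|\xi^\perp|^2$ has the beta distribution with parameters $(d-n+1)/2$ and $(n+1)/2$. For $d>n+1$ its reciprocal has mean $d/(d-n-1)$. Thus
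$$\mathbb E[G_{t+1}^{-1}\mid\mathcal F_t]\le qG_t^{-1},\qquad q=\frac{(1-\gamma)d}{d-n-1}.$$
If $d>(n+1)/\gamma$, then $q<1$. The nonnegative supermartingale $q^{-t}G_t^{-1}$ is almost surely bounded. Since $G_t\le\|X_t\|^{2n}$, the norm grows exponentially.

It remains to show that rank $n$ is reached from any $X_0\ne0$. Call $i$ *active* if $z_i\ne0$. Someone is active initially, because $M$ is invertible. When an active player moves, his new row has a density. Almost surely it lies outside the span of the other rows, and it leaves him and everyone he influences active. The remaining $z_j$ do not change. By interdependence all players eventually become active. Once each has moved again, the rows are independent. ■

For three or more players, almost every $M$ falls under (ii). So does a ring of three players in which each best reply is $\delta$ times the previous player's action, for any $0<\delta<1$. That game is supermodular and its best-reply map is a contraction.

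The threshold can be small. The example in Section 3.3 of [8], with actions extended to the real line, has $z_1=x_1+x_2$ and $z_2=x_2-x_1$. Write $p_i=|x_i|^2$ and $s=x_1\cdot x_2$. The Cauchy–Schwarz inequality and $s^2\le p_1p_2$ give
$$2-\chi_1^2-\chi_2^2=\frac{(p_2+s)^2}{p_2|z_1|^2}+\frac{(p_1-s)^2}{p_1|z_2|^2}\ge\frac{(p_1+p_2)^2}{(p_1+p_2)^2+2s(p_2-p_1)}\ge\frac23.$$
Hence $\gamma\ge1/3$, and ten copies suffice for divergence.

## 6 Conclusions

The weak FIP says that some improvement path leads to equilibrium. When players experiment in many games at once and judge by the total, what matters is where typical paths go. For interdependent finite games under persistent sampling with large scope, they reach equilibrium in polynomial time exactly when there is a weighted potential. Supermodularity, dominance solvability and common interest do not substitute for one. Neither does choosing the best of a fixed number of improvements.

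Two questions remain open. We have not determined the smallest scope at which a given finite game fails. We also make no claim about single sampling in asymmetric games, where one player may revise much more often than another and the boundary between success and failure may lie elsewhere.

## References

[1] Heiner Ackermann, Paul W. Goldberg, Vahab S. Mirrokni, Heiko Röglin, and Berthold Vöcking. Uncoordinated two-sided matching markets. *SIAM Journal on Computing*, 40:92–106, 2011.

[2] Ben Amiet, Andrea Collevecchio, and Kais Hamza. When "better" is better than "best". *Operations Research Letters*, 49:260–264, 2021.

[3] Lawrence E. Blume. The statistical mechanics of strategic interaction. *Games and Economic Behavior*, 5:387–424, 1993.

[4] Gavin E. Crooks. Entropy production fluctuation theorem and the nonequilibrium work relation for free energy differences. *Physical Review E*, 60:2721–2726, 1999.

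[5] Imre Csiszár and János Körner. *Information Theory: Coding Theorems for Discrete Memoryless Systems*. Second edition, Cambridge University Press, Cambridge, 2011.

[6] Martin Dindoš and Claudio Mezzetti. Better-reply dynamics and global convergence to Nash equilibrium in aggregative games. *Games and Economic Behavior*, 54:261–292, 2006.

[7] Benjamin Doerr, Thomas Jansen, Dirk Sudholt, Carola Winzen, and Christine Zarges. Optimizing monotone functions can be difficult. arXiv:1010.1429, 2010.

[8] James W. Friedman and Claudio Mezzetti. Learning in games by random sampling. Working Paper 99-04, University of North Carolina, 1999. Published in *Journal of Economic Theory*, 98:55–84, 2001. Section numbers refer to the working paper.

[9] Harry Furstenberg. Noncommuting random products. *Transactions of the American Mathematical Society*, 108:377–428, 1963.

[10] Sergiu Hart and Yishay Mansour. How long to equilibrium? The communication complexity of uncoupled equilibrium procedures. *Games and Economic Behavior*, 69:107–126, 2010.

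[11] Georg Hasebe, Johannes Lengler, and Raghu Raman Ravi. The (1+1)-EA in dynamic environments. arXiv:2606.13360, 2026.

[12] Duri Janett and Johannes Lengler. Two-dimensional drift analysis: Optimizing two functions simultaneously can be hard. arXiv:2203.14547, 2022.

[13] Tom Johnston, Michael Savery, Alex Scott, and Bassel Tarbush. Game connectivity and adaptive dynamics. arXiv:2309.10609, 2023.

[14] Nikolai S. Kukushkin, Satoru Takahashi, and Tetsuo Yamamori. Improvement dynamics in games with strategic complementarities. *International Journal of Game Theory*, 33:229–238, 2005.

[15] Dov Monderer and Lloyd S. Shapley. Potential games. *Games and Economic Behavior*, 14:124–143, 1996.
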